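\documentclass[final,3p,times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\biboptions{comma,square,sort&compress}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CB}{\mathcal{B}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Fourier-Gegenbauer Quadrature Error Bound for Periodic Fractional Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of Elgindy's error bound for the Fourier-Gegenbauer quadrature of periodic fractional derivatives of order $\alpha\in(0,1)$ and memory length $L>1-\alpha$. One stability inequality replaces the remainder formula and the high-order differentiation of the original argument. The bound contains an unspecified point $\zeta\in(0,1)$ and unspecified constants. We prove it at every $\zeta$, with constants that may depend on the quadrature degree $n$. The constants can be taken independent of $n$ at every $\zeta$ if $1/(1-\alpha)$ is not an integer, and for $\zeta$ up to an explicit multiple of $(n+1)^{-\alpha}$ if it is an integer. Two examples, not needed for the proof, show that this last exponent cannot be improved and that the quadrature need not converge exponentially.
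\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:Int}
Fractional derivatives with a sliding memory of fixed length map smooth periodic functions to periodic functions \cite{Bourafa}, which makes them suitable for periodic optimal control. Elgindy \cite{E1} discretized them by Fourier interpolation, a power change of variables, and integration at Gegenbauer-Gauss points. The resulting rule is the Fourier-Gegenbauer-based pseudospectral quadrature (FGPSQ), and the main theorem of that work, \cite[Theorem 5.2]{E1}, bounds its error.

The original argument starts from a mean value formula for the remainder \cite[Theorem 4.1]{E2016}. It expands a high-order derivative of a composite function by the Leibniz rule, estimates the terms, and concludes with a Gegenbauer error bound imported from \cite[Theorem 5.5]{E2022}. The shortest argument known to us for a bound of this type is in the sequel \cite[Theorems 5.1 and 5.2]{E2}, which drops the Leibniz expansion but keeps both imported theorems; the same approach appears in \cite[Theorem 4.3]{E2025}. These arguments cannot simply be abridged, because the remainder formula fails in general; see Remark \ref{rem:earlier}. We refer throughout to the arXiv versions of \cite{E1,E2,E2025}.

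Our proof, given in full in Section \ref{sec:ECA}, never differentiates the composite integrand. It also needs neither the leading coefficients nor the maxima of the Gegenbauer polynomials. We show that the norm of the quadrature grows at most like a power of its degree, and we compare this power with the asserted bound by Stirling's formula. This already proves the theorem. When $1/(1-\alpha)$ is an integer, subtracting one Taylor polynomial gives a sharper form. The tools are classical. Bounding a quadrature error by a norm times an approximation error is standard \cite{DR}, the mean square estimate of the interpolant is due to Erd\H{o}s and Tur\'an \cite{ET}, and discarding short end intervals is a familiar device for polynomial inequalities; cf. \cite{DL}. Our contribution is to show that these tools suffice, and to determine when the constants can be independent of the quadrature degree.

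Section \ref{sec:PN} fixes the notations, and Section \ref{sec:PS} states the bound. Section \ref{sec:ECA} proves it. Section \ref{sec:Ex} contains two examples that rule out stronger readings, and Section \ref{sec:Conc} concludes the paper.

\section{Preliminaries and Notations}
\label{sec:PN}
\noindent\textbf{Parameters.} The fractional order is $\alpha\in(0,1)$, the memory length is $L>0$, the period is $T>0$, and the Gegenbauer index is $\lambda>-1/2$. The number $N\ge2$ of Fourier nodes is even. The quadrature degree, called $N_G$ in \cite{E1}, is $n\ge1$. We put
\[
m=n+1,\qquad p=\frac1{1-\alpha},\qquad \omega=\frac{\pi N}{T},\qquad \sigma=\max\left\{1,\frac{2\pi}T\right\},\qquad \lambda_+=\max\{\lambda,0\}.
\]

\noindent\textbf{Function Notations.} We write $(a)^{(k)}=a(a-1)\cdots(a-k+1)$, with $(a)^{(0)}=1$, and $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$. The trigonometric Lagrange polynomials are
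\[
\CF_j(t)=\frac1N\sum_{k=-N/2}^{N/2-1}\cos\left(\frac{2\pi k}{T}\left(t-\frac{Tj}N\right)\right),\qquad 0\le j<N.
\]
Each is an average of cosines of frequency at most $\omega$, so
\begin{equation}\label{eq:F}
|\CF_j^{(k)}(t)|\le\omega^k\qquad\forall t\in\mathbb R,\ k\ge0.
\end{equation}

\noindent\textbf{Quadrature Notations.} The shifted Gegenbauer-Gauss (SGG) points are the zeros of the $m$th-degree orthogonal polynomial $\hat G_m^{(\lambda)}$ for the weight $w(y)=(y(1-y))^{\lambda-1/2}$ on $[0,1]$. For $f\in C[0,1]$, let $\Pi_nf$ be the polynomial of degree at most $n$ that interpolates $f$ at these points, and let
\[
R_nf=\int_0^1(f-\Pi_nf)\,dy.
\]

\noindent\textbf{Classical Facts.} Besides the formulas of Taylor and Stirling, the proof uses two textbook facts \cite{Szego}. The $m$-point Gauss rule for $w$, whose nodes are the SGG points, has positive weights and is exact up to degree $2m-1$. The $k$th orthonormal Legendre polynomial on $[0,1]$ has maximum norm $\sqrt{2k+1}$.

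\section{Problem Statement}
\label{sec:PS}
The substitution $\tau=t-Ly^p$ of \cite{E1} writes the sliding-memory derivative of $\CF_j$ as
\[
\frac1{\Gamma(1-\alpha)}\int_{t-L}^t\frac{\CF_j'(\tau)}{(t-\tau)^{\alpha}}\,d\tau=\frac{L^{1-\alpha}}{\Gamma(2-\alpha)}\int_0^1g(y)\,dy,\qquad g(y)=\CF_j'(t-Ly^p).
\]
The FGPSQ integrates $\Pi_ng$ in place of $g$, so its error is $E_n=R_ng$. For $\zeta\in(0,1)$, define
\begin{equation}\label{eq:B}
\CB_n(\zeta)=\left(\frac{NLp}{\zeta}\right)^{n+1}\gamma_n\,M_n\,2^{-2n-1}e^n\,n^{\lambda-n-\frac32}\,\Theta_n,\qquad \gamma_n=\sum_{k=0}^{n+1}\left|(p-1)^{(k)}\right|.
\end{equation}
Here $p-1=\alpha/(1-\alpha)$, and $M_n$ and $\Theta_n$ are given by any applicable lines of
\[
M_n=\begin{cases}
\dbinom{n+1}{\lfloor n/2\rfloor},&n\ge1,\\[3mm]
(2e)^{n/2}/\sqrt n,&n\text{ even},\\[1mm]
(en)^{\lfloor n/2\rfloor}\big/\lfloor n/2\rfloor^{\lfloor n/2\rfloor+1/2},&n\ge3\text{ odd},
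\end{cases}
\]
and
\[
\Theta_n=\begin{cases}
1,&\lambda\ge0,\\[1mm]
\dfrac{\Gamma(\frac n2+1)\,\Gamma(\lambda+\frac12)}{\sqrt\pi\,\Gamma(\frac n2+\lambda+1)},&\lambda<0,\ n\text{ odd},\\[4mm]
\dfrac{2\,\Gamma(\frac{n+3}2)\,\Gamma(\lambda+\frac12)}{\sqrt{\pi(n+1)(n+2\lambda+1)}\;\Gamma(\frac{n+1}2+\lambda)},&\lambda<0,\ n\text{ even},\\[4mm]
B_1^\lambda\,(n+1)^{-\lambda},&\lambda<0.
\end{cases}
\]
Theorem 5.2 of \cite{E1} asserts that, if $L>1-\alpha$, then
\begin{equation}\label{eq:main}
|E_n|\le D^\lambda\,c\,\CB_n(\zeta)
\end{equation}
at a point $\zeta=\zeta_j\in(0,1)$. The constants $D^\lambda>0$ and $B_1^\lambda>1$ depend only on $\lambda$, and $c$ is one of three positive numbers $c_1,c_2,c_3$, according to the line of $M_n$. The last two lines of $M_n$ and the last line of $\Theta_n$ are claimed there only for large $n$.

That statement does not locate $\zeta_j$, nor does it say on what $c$ depends; its proof draws $c$ from an estimate in which $T$ and $n$ are fixed. A free choice of $\zeta$ or $c$ would make \eqref{eq:main} empty. Our aim is therefore to prove \eqref{eq:main} at \emph{every} $\zeta\in(0,1)$ with an explicit $c$ independent of $N$, $j$, $t$, and $\zeta$, and then to remove the dependence on $n$ where this is possible.

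\section{Error and Convergence Analysis}
\label{sec:ECA}
We begin with the stability inequality and the error estimate that it yields.

\begin{thm}\label{thm:stab}
There is a constant $C_\lambda$, depending only on $\lambda$, such that
\begin{equation}\label{eq:stab}
|R_nf|\le C_\lambda\,m^{\lambda_+}\|f-q\|_\infty
\end{equation}
for all $f\in C[0,1]$ and all polynomials $q$ of degree at most $n$. Consequently,
\begin{equation}\label{eq:E}
|E_n|\le C_\lambda\,m^{\lambda_+}\,\frac{\omega^{r+1}L^r}{r!}
\end{equation}
holds with $r=0$ and, if $p$ is an integer, also with $r=\lceil m/p\rceil$.
\end{thm}
\begin{proof}
Since $R_nq=0$, we may assume that $q=0$ and $\|f\|_\infty=1$. Let $U=\Pi_nf$. The Gauss rule for $w$ is positive and exact for $|U|^2$, and $|U|\le1$ at its nodes. Hence $\int_0^1|U|^2w\le\int_0^1w$.

Expanding $U$ in Legendre polynomials and applying the Cauchy-Schwarz inequality gives $\|U\|_\infty^2\le m^2\int_0^1|U|^2$. The two end intervals of length $h=1/(4m^2)$ thus carry at most half of $\int_0^1|U|^2$. Between them, $w\ge(y(1-y))^{\lambda_+}\ge(8m^2)^{-\lambda_+}$. Therefore,
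\[
\left|\int_0^1U\right|^2\le\int_0^1|U|^2\le2\int_h^{1-h}|U|^2\le2(8m^2)^{\lambda_+}\int_0^1w,
\]
and \eqref{eq:stab} follows from $|R_nf|\le1+|\int_0^1U|$.

For \eqref{eq:E}, take $q(y)=\sum_{0\le k<r}\CF_j^{(k+1)}(t)(-Ly^p)^k/k!$. This is zero in the first case, and a polynomial of degree at most $p(r-1)<m$ in the second. By \eqref{eq:F} and Taylor's formula for $\CF_j'$ at $t$, we have $\|g-q\|_\infty\le\omega^{r+1}L^r/r!$.
\end{proof}

Part (a) of the next theorem contains \cite[Theorem 5.2]{E1}. Parts (b) and (c) add uniformity in $n$.

\begin{thm}\label{thm:main}
Suppose that $L>1-\alpha$, and set $B_1^\lambda=2$. There is a constant $D^\lambda$, depending only on $\lambda$, such that \eqref{eq:main} holds for all $n\ge1$, even $N\ge2$, $0\le j<N$, and $t\in\mathbb R$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\alpha$ and $\zeta$ are arbitrary in $(0,1)$, and $c=\sigma m^m$;
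\item $p$ is not an integer, $\zeta\in(0,1)$ is arbitrary, and $c$ is a suitable constant depending only on $T$, $L$, and $\alpha$;
\item $p$ is an integer, $0<\zeta\le1/(\sigma m^{\alpha})$, and $c=1$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\gtrsim$ for an inequality up to a positive factor that depends only on $\lambda$. Stirling's formula gives
\[
e^nn^{-n-\frac32}\gtrsim\frac1{m!},\qquad n^\lambda\Theta_n\gtrsim m^{\lambda_+},\qquad M_n\gtrsim\frac{2^m}{\sqrt m};
\]
for the last two lines of $M_n$, it is enough to use $2e>4$ and $n\ge2\lfloor n/2\rfloor$. Hence
\begin{equation}\label{eq:low}
\CB_n(\zeta)\gtrsim m^{\lambda_+-\frac12}\left(\frac{NLp}{2\zeta}\right)^m\frac{\gamma_n}{m!}.
\end{equation}
Both values of $r$ in \eqref{eq:E} satisfy $r+1\le m$, because $m\ge2$ and an integer $p$ is at least $2$. Thus $\omega^{r+1}\le\sigma^{r+1}(N/2)^m$. Dividing \eqref{eq:E} by \eqref{eq:low}, we obtain a constant $D^\lambda$ such that
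\[
|E_n|\le D^\lambda\,\kappa\,\CB_n(\zeta),\qquad \kappa=\frac{\sqrt m\;\sigma^{r+1}L^r\,m!}{(Lp)^m\,r!\,\gamma_n}\,\zeta^m.
\]
It remains to check that $\kappa\le c$. Note that $Lp>1$ by assumption and that $\gamma_n\ge1$.

(a) With $r=0$, we have $\kappa\le\sigma\sqrt m\,m!\le\sigma m^m$.

(b) Take $r=0$ and keep only the last term of $\gamma_n$, which is nonzero. Then
\[
\kappa\le\sigma u_m,\qquad u_m=\frac{\sqrt m\;m!}{(Lp)^m\,|(p-1)^{(m)}|}.
\]
Since $u_{m+1}/u_m\to1/(Lp)<1$, we have $u_m\to0$, and we may take $c=\sigma\max_{m\ge2}u_m$.

(c) With $r=\lceil m/p\rceil$, we have $L^r/(Lp)^m\le p^{-r}\le1/(pr)\le1/m$ and $m!/r!\le m^{m-r}\le m^{\alpha m}$. Hence $\kappa\le(\sigma m^\alpha\zeta)^m\le1$.
\end{proof}

This completes the proof of the error bound. We add three observations on convergence as $n\to\infty$, with all other parameters fixed.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is not an integer and $L>1-\alpha$, then \eqref{eq:low} gives $\CB_n(\zeta)\gtrsim1/u_m\to\infty$. The factor $\gamma_n$ grows factorially and cancels the decay of $n^{-n}$. The bound \eqref{eq:main} therefore does not imply the exponential convergence inferred from it in \cite{E1}.
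\item If $p$ is an integer, that is, $\alpha\in\{1/2,2/3,3/4,\ldots\}$, then \eqref{eq:E} gives $|E_n|^{1/m}=O(m^{-(1-\alpha)})$. For these orders the convergence is faster than exponential.
\item For every $\alpha$, the even periodic function $g(\sin^2(\theta/2))=\CF_j'(t-L|\sin(\theta/2)|^{2p})$ has $k=\lceil2p\rceil-1$ derivatives, the last of which is H\"older continuous with exponent $2p-k$. By Jackson's theorem \cite{DL}, such a function lies within $O(n^{-2p})$ of a cosine polynomial of degree at most $n$. The latter is a polynomial of the same degree in $y=\sin^2(\theta/2)$, so \eqref{eq:stab} gives $E_n=O(n^{\lambda_+-2p})$.
\end{enumerate}

\section{Examples on the Limits of the Bound}
\label{sec:Ex}
Nothing in Section \ref{sec:ECA} depends on this section. In both examples we take $N=2$, $T=2\pi$, $j=0$, $t=0$, and any fixed $L>0$, so that
\[
g(y)=\tfrac12\sin(Ly^p).
\]
The first example shows that the restriction on $\zeta$ in Theorem \ref{thm:main}(c) is not an artifact of our method. It uses the standard aliasing of Chebyshev polynomials, as in \cite{XB,Xiang}, in the spirit of the converse theorems for the trapezoidal rule; cf. \cite{Brass}.

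\begin{thm}\label{thm:sharp}
For the above data, let $\lambda=0$ and let $p\ge2$ be an integer. Then
\begin{equation}\label{eq:sharp}
\limsup_{n\to\infty}\,m^{1/p}|E_n|^{1/m}>0.
\end{equation}
In particular, if $c$ is independent of $n$ and $\zeta=\zeta(n)\in(0,1)$ satisfies $m^\alpha\zeta\to\infty$, then \eqref{eq:main} fails for infinitely many $n$.
\end{thm}
\begin{proof}
Let $\hat T_k$ be the Chebyshev polynomials shifted to $[0,1]$. Since $g$ is entire, $g=\sum_ka_k\hat T_k$ on $\mathbb C$, with $|a_k|^{1/k}\to0$. In the proof of \eqref{eq:sharp}, $m$ and $l$ range over the positive even integers.

We have $R_n\hat T_k=0$ for $k<m$ and, by symmetry, for odd $k$. For even $k$, $\int_0^1\hat T_k=1/(1-k^2)$. The nodes are the zeros of $\hat T_m$, so $R_n\hat T_m=1/(1-m^2)$. If $l\le m/2$, then $\hat T_{m+l}+\hat T_{m-l}=2\hat T_m\hat T_l$ vanishes at the nodes, whence $R_n\hat T_{m+l}=\int_0^1(\hat T_{m+l}+\hat T_{m-l})=O(m^{-2})$. If $l>m/2$, then $|R_n\hat T_{m+l}|\le C_0$ by \eqref{eq:stab}. In both cases $|R_n\hat T_{m+l}|\le Kl^2/m^2$ with an absolute constant $K$. Applying $R_n$ to the series of $g$ yields
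\[
|a_m|\le m^2|E_{m-1}|+K\sum_ll^2|a_{m+l}|.
\]
Multiply by $x^m$ and sum over $m$. Once $x>1$ is so large that $K\sum_ll^2x^{-l}\le1/2$, the finite sum $S(x)=\sum_m|a_m|x^m$ satisfies
\[
S(x)\le2\sum_mm^2|E_{m-1}|\,x^m.
\]

Suppose that \eqref{eq:sharp} fails, and fix $0<\varepsilon<7^{-p}L$. Then $m^2|E_{m-1}|=O(2^{-m}(\varepsilon/m)^{m/p})$. Since $(v/m)^m\le e^v$ for $v\ge0$, it follows that $S(x)=O(e^{\varepsilon x^p})$. Moreover, $|\hat T_k(y)|\le(2|2y-1|+1)^k\le(7|y|)^k$ for complex $y$ with $|y|\ge1$. Hence
\[
|g(y)+g(1-y)|\le2|a_0|+2S(7|y|)=o\big(e^{L|y|^p}\big)\qquad\text{as }|y|\to\infty.
\]
On the ray $y=se^{i\pi/(2p)}$, $s\ge2$, however, $|1-y|^2\le s^2-\sqrt2\,s+1\le(s-\frac12)^2$, and so
\[
2|g(y)+g(1-y)|\ge\sinh(Ls^p)-e^{L(s-1/2)^p}\sim\tfrac12e^{Ls^p}.
\]
This contradiction proves \eqref{eq:sharp}.

Finally, $\gamma_n$ is bounded for integer $p$, so $\CB_n(\zeta)^{1/m}=O(1/(m\zeta))$ by \eqref{eq:B}. If \eqref{eq:main} held for all large $n$, then $m^{1/p}|E_n|^{1/m}=O(1/(m^\alpha\zeta))$ would tend to zero, contrary to \eqref{eq:sharp}.
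\end{proof}

The second example shows that exponential convergence can fail. Algebraic rates are well known for Gauss-Legendre rules applied to endpoint singularities \cite{LR,Sidi}; we give a direct verification for the present integrand.

\begin{thm}\label{thm:alg}
For the above data, let $\lambda=1/2$ and $\alpha=1/3$. Then $\liminf_{n\to\infty}n^6E_n>0$.
\end{thm}
\begin{proof}
Here $p=3/2$, and $g(-s\pm i0)=\mp\frac i2\sinh(Ls^{3/2})$ for $s>0$. Cauchy's formula on the disk $|z|<2$ slit along $[-2,0]$ gives
\[
g(y)=H(y)+\frac1{2\pi}\int_0^2\frac{\sinh(Ls^{3/2})}{y+s}\,ds,\qquad0\le y\le1,
\]
where $H$ is the Cauchy integral over the circle. The Taylor coefficients of $H$ are $O(2^{-k})$, so $R_nH=O(\sqrt m\,2^{-m})$ by \eqref{eq:stab}.

The nodes are the zeros of the shifted Legendre polynomial $\hat P_m$, normalized by $\hat P_m(1)=1$. The quadrature is thus the Gauss-Legendre rule, which is exact for the polynomial $(1-\hat P_m(y)^2/\hat P_m(-s)^2)/(y+s)$. Therefore,
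\[
R_n\left[\frac1{y+s}\right]=\int_0^1\frac{\hat P_m(y)^2}{\hat P_m(-s)^2}\,\frac{dy}{y+s}\ge\frac{e^{-4m\sqrt s}}{(2m+1)(1+s)}\qquad\forall s>0.
\]
Here we used $\int_0^1\hat P_m^2=1/(2m+1)$ and $|\hat P_m(-s)|\le(\sqrt s+\sqrt{1+s})^{2m}\le e^{2m\sqrt s}$, which follows from Laplace's integral for the Legendre polynomials \cite{Szego}. Keeping only $0<s\le m^{-2}$, we find
\[
E_n\ge\frac{Le^{-4}}{4\pi(2m+1)}\int_0^{m^{-2}}s^{3/2}\,ds-|R_nH|=\frac{Le^{-4}}{10\pi(2m+1)\,m^5}-O(\sqrt m\,2^{-m}).\qedhere
\]
\end{proof}

\begin{rem}\label{rem:earlier}
These examples explain why we work directly with the quadrature error. Theorem 5.1 of \cite{E1}, which introduces $\zeta_j$, expresses $E_n$ as a multiple of $\int_0^1\hat G_{n+1}^{(\lambda)}$. This integral vanishes by symmetry for even $n$, whereas $E_n>0$ for all large $n$ in Theorem \ref{thm:alg}. That identity therefore cannot define $\zeta_j$ in general. Whenever it does have a solution $\zeta_j\in(0,1)$, Theorem \ref{thm:main}(a) applies at that point. The stronger bound stated in \cite[Theorem 5.2]{E2} would give $|E_n|^{1/m}=O(1/m)$ for $0<\alpha<1$, which both of our examples contradict.
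\end{rem}

\section{Conclusion}
\label{sec:Conc}
For $0<\alpha<1$ and $L>1-\alpha$, the FGPSQ error bound of \cite{E1} follows from a stability inequality and Stirling's formula. It holds at every $\zeta\in(0,1)$, and its constants can be taken independent of the quadrature degree when $1/(1-\alpha)$ is not an integer. In the integer case, one Taylor polynomial gives such constants for $\zeta\le1/(\sigma(n+1)^\alpha)$, and the exponent $\alpha$ cannot be lowered in general. The convergence is faster than exponential in the integer case, but it can be merely algebraic otherwise.

\end{document}
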